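# A PROXIMAL POINT ITERATION THAT CONVERGES ONLY WEAKLY ON A COMPACT PERTURBATION OF THE POSITIVE CONE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Bauschke, Burke, Deutsch, Hundal, and Vanderwerff showed that the Proximal Point Algorithm, applied to a linear functional on a cone, may converge weakly but not in norm. They noted that their cone cannot be a Hilbert lattice cone. We show that the cone can be taken to be $T(\ell_2^+)$, where $T$ is invertible and $T-I$ is compact and of arbitrarily small norm. The singular values of $T-I$ can be kept below a given decreasing sequence $(\sigma_n)$ if and only if $\sum\sigma_n/n=+\infty$.

## 1. INTRODUCTION

Let $X$ be a real Hilbert space, and let $\varphi:X\to\,]-\infty,+\infty]$ be proper, convex, and lower semicontinuous. From a point $x_0$ and strictly positive parameters $(\alpha_n)_{n\in\mathbb N}$, Martinet's *Proximal Point Algorithm* [13] produces the sequence

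$$(1.1)\qquad(\forall n\in\mathbb N)\quad x_{n+1}=\operatorname*{argmin}_{x\in X}\Big[\varphi(x)+\frac1{2\alpha_n}\|x-x_n\|^2\Big].$$

If $\varphi$ attains its infimum and $\sum\alpha_n=+\infty$, then this sequence converges weakly to a minimizer [7]. Güler [9], relying on Baillon's counterexample for gradient flows [1], showed that norm convergence can fail. Bauschke, Burke, Deutsch, Hundal, and Vanderwerff [3, Theorem 5.1] then found an example of the special form

$$\varphi=-\langle f,\cdot\rangle+\iota_K,$$

where $K$ is Hundal's cone [10]. Their parameters $\alpha_n=|\langle f,x_n\rangle|$ are decreasing and square summable.

In that example the functional is linear, so all of the difficulty lies in the cone. As observed in [3, Section 4], a theorem of Bauschke and Borwein [2, Theorem 5.3] prevents $K$ from being the positive cone of a Hilbert lattice. Hundal's construction has since been simplified by Matoušková and Reich [14] and by Kopecká [11], who obtained a cone with nonempty interior. Bauschke and Tung recently gave a family of cones generated by Gaussian curves, which also yields counterexamples for Cesàro means and for FISTA [5, 6]. Another proximal point example appears in [4]. To our knowledge, in no earlier example is the cone an isomorphic image of a Hilbert lattice cone.

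*Our purpose is to determine how close to the positive cone of $\ell_2$ the cone in such an example can be.*

We consider cones $K=T(\ell_2^+)$ with $T$ bounded and invertible, and we measure closeness by the singular values $s_n(T-I)$. Let $(\sigma_n)_{n\ge1}$ be a decreasing sequence of nonnegative numbers. There are two cases.

- If $\sum\sigma_n/n=+\infty$, then all conclusions of [3, Theorem 5.1] hold for some such cone with $s_n(T-I)\le\sigma_n$ for every $n$. The operator $T-I$ can be chosen compact and of arbitrarily small norm. The same example works for every nonsummable parameter sequence in $]0,1]$ (Theorem 5.1).
- If $\sum\sigma_n/n<+\infty$ and $s_n(T-I)\le\sigma_n$ for every $n$, then the iteration converges in norm for every functional that attains its supremum on $K$, every starting point in $K$, and every parameter sequence. This also holds in every space $L^2(\mu)$ (Theorem 3.2).

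Thus the dividing line is the Matsaev ideal, which is known from the theory of triangular truncation [8]. Our convergence proof uses the chaining argument of Rademacher and Menshov, in the form given by Móricz [15]. The counterexample uses the classical fact that $\sum_{k<d}z^k/k$ has bounded imaginary part on the unit circle but is of size $\log d$ at $z=1$; see [12] for the connection between these two topics. The idea of running through infinitely many ever slower stages with summable losses goes back to [1] and [10].

Section 2 rewrites the iteration in lattice coordinates, and Section 3 contains the convergence theorem. Section 4 supplies the finite-dimensional building blocks of the example. They are assembled in Section 5, where the main theorem is stated and proved.

We write $\mathbb N=\{0,1,2,\dots\}$, $P_C$ for the projector onto a closed convex set $C$, and $\iota_C$ for its indicator function. The words "increasing" and "decreasing" are meant in the wide sense. For a bounded operator $B$ and $n\ge1$, we set

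$$s_n(B)=\inf\{\|B-F\|:\operatorname{rank}F<n\},\qquad\|B\|_\omega=\sum_{n\ge1}\frac{s_n(B)}n.$$

The operators with $\|B\|_\omega<+\infty$ form the *Matsaev ideal*. It is a two-sided ideal of compact operators and is closed under taking adjoints [8].

## 2. THE SUPPORT POINT ALGORITHM ON THE IMAGE OF A LATTICE CONE

In this section and the next, $X=L^2(\mu)$ and $X_+=\{\xi\in X:\xi\ge0\}$. Inequalities, products, and maxima of functions are understood pointwise almost everywhere. The symbol $1_S$ denotes the characteristic function of $S$ and also the operator of multiplication by it.

**Definition 2.1** (Support Point Algorithm [3]). Let $K$ be a closed convex cone, let $\|f\|=1$, and let $x_0\in K$. The *Support Point Algorithm* with strictly positive parameters $(\alpha_n)_{n\in\mathbb N}$ generates

$$(2.1)\qquad(\forall n\in\mathbb N)\quad x_{n+1}=P_K(x_n+\alpha_nf).$$

Since $K$ is a cone, $\langle f,\cdot\rangle$ attains its supremum on $K$ exactly when $\sup\langle f,K\rangle=0$. In that case the maximizers are the points of $K\cap\{f\}^\perp$.

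**Fact 2.2** ([3, Theorems 2.5 and 3.1]). *The sequence (2.1) coincides with (1.1) for $\varphi=-\langle f,\cdot\rangle+\iota_K$. If $\sum\alpha_n<+\infty$, it converges in norm. If $\sum\alpha_n=+\infty$ and $\sup\langle f,K\rangle=0$, it converges weakly to a point of $K\cap\{f\}^\perp$.*

**Proposition 2.3** (lattice coordinates). *Suppose $T$ is bounded and invertible, $K=T(X_+)$, and $\sup\langle f,K\rangle=0$. Let $(x_n)$ satisfy (2.1) with $x_0\in K$ and $\alpha_n\ge0$. Set*

$$M=T^*T,\qquad c=-T^*f,\qquad\xi_n=T^{-1}x_n.$$

*Then $c\ge0$, $\xi_n\ge0$, and the following hold for every $n$.*

(i) *The function $\lambda_n=M(\xi_{n+1}-\xi_n)+\alpha_nc$ satisfies $\lambda_n\ge0$ and $\lambda_n\xi_{n+1}=0$.*

(ii) $\|x_n\|^2-\|x_{n+1}\|^2=\|x_n-x_{n+1}\|^2+2\alpha_n\langle c,\xi_{n+1}\rangle$.

(iii) $\|x_n-x_{n+1}\|^2\le\alpha_n\langle f,x_{n+1}-x_n\rangle$.

*If, in addition, all $\alpha_n>0$ and $\sum\alpha_n=+\infty$, then $u_n=(x_n-x_{n+1})/\alpha_n$ tends to $0$ in norm.*

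*Proof.* The polar cone of $K$ is $\{z:T^*z\le0\}$. It contains $f$, so $c\ge0$.

(i): The vector $x_n+\alpha_nf-x_{n+1}$ lies in the polar cone and is orthogonal to $x_{n+1}$. Its image under $T^*$ is $-\lambda_n$. Hence $\lambda_n\ge0$ and $\langle\lambda_n,\xi_{n+1}\rangle=0$.

(ii): By (i), $\langle x_n-x_{n+1},x_{n+1}\rangle=\alpha_n\langle c,\xi_{n+1}\rangle$.

(iii): This is the inequality $\langle\lambda_n,\xi_{n+1}-\xi_n\rangle\le0$, which follows from (i).

For the last assertion, (iii) gives $\sum\alpha_n\|u_n\|^2\le-\langle f,x_0\rangle$. The vector $f+u_n$ is normal to $K$ at $x_{n+1}$, so $\langle u_{n+1}-u_n,x_{n+2}-x_{n+1}\rangle\ge0$. This says that $\|u_{n+1}\|^2\le\langle u_n,u_{n+1}\rangle$. Thus $(\|u_n\|)$ is decreasing, and its limit must be $0$. $\square$

## 3. NORM CONVERGENCE FOR PERTURBATIONS IN THE MATSAEV IDEAL

We begin with a maximal inequality of Rademacher–Menshov type.

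**Proposition 3.1** (maximal inequality). *Suppose $\|B\|_\omega<+\infty$. Let $\xi_m,\dots,\xi_n\in X$ and $h_m\le\dots\le h_n$ satisfy $\|\xi_l-\xi_k\|^2\le h_l-h_k$ whenever $m\le k\le l\le n$. Then*

$$\Big\|\max_{m\le k\le n}|B(\xi_k-\xi_m)|\Big\|\le20\,\|B\|_\omega\sqrt{h_n-h_m}.$$

*Proof.* By translation and scaling, it suffices to prove the bound $20\|B\|_\omega$ when $h_m=0$ and $h_n<1$. Write $s_i=s_i(B)$.

Let $\pi_j(k)$ be the least index $l$ for which $h_l$ and $h_k$ lie in the same half-open dyadic interval of length $2^{-j}$. Then $\pi_0(k)=m$, and $\xi_{\pi_j(k)}=\xi_k$ for large $j$. For $j\ge1$, the set

$$\mathcal D_j=\{\xi_{\pi_j(k)}-\xi_{\pi_{j-1}(k)}:m\le k\le n\}$$

has at most $2^j$ elements, each of squared norm at most $2^{1-j}$. Moreover,

$$\max_k|B(\xi_k-\xi_m)|\le\sum_{j\ge1}\max_{d\in\mathcal D_j}|Bd|.$$

Fix $j$ and set $\bar s_j=\big(2^{-j}\sum_{i\le2^j}s_i^2\big)^{1/2}$. Take a singular value expansion $B=\sum_is_i\langle\cdot,\phi_i\rangle\psi_i$. Let $B'$ be the sum of its first $2^j$ terms, and let $B''=B-B'$. By the Cauchy–Schwarz inequality,

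$$|B'd|\le\|d\|\Big(\sum_{i\le2^j}s_i^2\psi_i^2\Big)^{1/2}$$

pointwise, so $\|\max_{d\in\mathcal D_j}|B'd|\|\le\sqrt2\,\bar s_j$. Also,

$$\Big\|\max_{d\in\mathcal D_j}|B''d|\Big\|^2\le\sum_{d\in\mathcal D_j}\|B''d\|^2\le2s_{2^j+1}^2\le2\bar s_j^{\,2}.$$

Finally, $\bar s_j\le\sum_{i=0}^j2^{(i-j)/2}s_{2^i}$ and $\sum_{i\ge0}s_{2^i}\le2\|B\|_\omega$. The norm to be estimated is therefore at most

$$2\sqrt2\sum_{j\ge1}\bar s_j\le\frac{4\sqrt2}{1-2^{-1/2}}\|B\|_\omega\le20\|B\|_\omega.\qquad\square$$

**Theorem 3.2** (norm convergence). *Suppose $T$ is a bounded invertible operator on $L^2(\mu)$ with $\|T-I\|_\omega<+\infty$. Let $K=T(X_+)$, $\|f\|=1$, and $\sup\langle f,K\rangle=0$. Then the Support Point Algorithm converges in norm for every starting point in $K$ and every parameter sequence.*

*Proof.* By Fact 2.2, we may assume that $\sum\alpha_n=+\infty$. We use the notation of Proposition 2.3. The operator $A=M-I=T^*(T-I)+(T-I)^*$ belongs to the Matsaev ideal. Set

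$$\eta_n=M\xi_n=\xi_n+A\xi_n,\qquad Z=\{c=0\},\qquad S_n=\{c>0\}\cap\{\xi_n>0\}.$$

By Proposition 2.3.(i),

$$(3.1)\qquad\eta_n-\eta_{n+1}\le\alpha_nc,\quad\text{with equality on }\{\xi_{n+1}>0\}.$$

In particular, $(\eta_n)$ is pointwise increasing on $Z$. Together with Proposition 2.3.(ii), this shows that

$$h_n=\|x_0\|^2-\|x_n\|^2+\|1_Z(\eta_n-\eta_0)\|^2$$

is increasing and bounded, and that for $m\le n$,

$$(3.2)\qquad h_n-h_m\ge\big(\|x_m\|^2-\|x_n\|^2\big)+\|1_Z(\eta_n-\eta_m)\|^2.$$

For $m\le n$, put $O_{m,n}=\max_{m\le k\le n}|A(\xi_k-\xi_m)|$. Put also $\rho_k=2\alpha_kc\,\xi_{k+1}+(\eta_k-\eta_{k+1})^2$.

**Claim 1:** $|\xi_n-\xi_m|\le\big(\sum_{m\le k<n}\rho_k\big)^{1/2}+2O_{m,n}$ pointwise.

Fix a point of the measure space and write $O=O_{m,n}$. Let $l\in\{m,\dots,n\}$ be least such that $\xi_k>0$ for all $l<k\le n$. Then $l=m$ or $\xi_l=0$, so $\xi_l\le\xi_m$. By (3.1), $\eta_n\le\eta_l$. Hence

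$$\xi_n\le\xi_l+A(\xi_l-\xi_n)\le\xi_m+2O.$$

For the opposite direction, set $z_k=\eta_k-A\xi_m-O$ for $m\le k\le n$. Then $z_k\le\xi_k$ and $z_m=\xi_m-O$. Since $t\mapsto t_+^2$ has a $2$-Lipschitz derivative, (3.1) gives

$$(z_k)_+^2-(z_{k+1})_+^2\le2(z_{k+1})_+(\eta_k-\eta_{k+1})+(\eta_k-\eta_{k+1})^2\le\rho_k.$$

Summing, we obtain $(\xi_m-O)_+^2\le\xi_n^2+\sum_k\rho_k$. Thus $\xi_m-\xi_n\le O+(\sum_k\rho_k)^{1/2}$.

**Claim 2:** There is a constant $C>0$, depending only on $T$, such that for $m\le n$,

$$\|\xi_n-\xi_m\|\le C\Big(\sqrt{h_n-h_m}+\|1_{S_m}O_{m,n}\|+\|1_{S_n}O_{m,n}\|\Big).$$

Let $\Delta=\xi_n-\xi_m$ and $\kappa=\max\{1,\|T\|\}$. Because $\eta_k-\eta_{k+1}=T^*(x_k-x_{k+1})$, Proposition 2.3.(ii) yields

$$\int\rho_k\,d\mu\le\kappa^2\big(\|x_k\|^2-\|x_{k+1}\|^2\big).$$

On $\{c>0\}$, the function $\Delta$ vanishes outside $S_m\cup S_n$. Hence Claim 1 and (3.2) give

$$\|1_{\{c>0\}}\Delta\|\le\kappa\sqrt{h_n-h_m}+2\|1_{S_m}O_{m,n}\|+2\|1_{S_n}O_{m,n}\|.$$

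Furthermore,

$$\|T^{-1}\|^{-2}\|\Delta\|^2\le\langle M\Delta,\Delta\rangle\le\|\Delta\|\Big(\|M\|\,\|1_{\{c>0\}}\Delta\|+\|1_ZM\Delta\|\Big),$$

and $\|1_ZM\Delta\|\le\sqrt{h_n-h_m}$ by (3.2). These estimates prove the claim.

**Claim 3:** $\|1_{S_n}A\|_\omega\to0$.

By (3.1), $c=T^*u_n$ on $S_{n+1}$. So $\|1_{S_n}c\|\to0$ by Proposition 2.3. For $g\in X$ and $R>0$,

$$\|1_{S_n}g\|\le R\|1_{S_n}c\|+\|1_{\{|g|>Rc>0\}}\,g\|,$$

and the last term tends to $0$ as $R\to+\infty$. Thus the operators $1_{S_n}$ converge strongly to $0$. As $A$ is compact, $\|1_{S_n}A\|\to0$. Now use $s_i(1_{S_n}A)\le\min\{s_i(A),\|1_{S_n}A\|\}$ and dominated convergence.

**Claim 4:** $(\xi_n)$ is a Cauchy sequence.

Choose $N$ such that $80C\|1_{S_n}A\|_\omega\le1$ for all $n\ge N$, and fix $N'>N$. Let $V$ be the least nonnegative constant such that

$$\|\xi_n-\xi_m\|\le V\sqrt{h_n-h_m}\qquad(N\le m\le n\le N').$$

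It is finite, because $h_m=h_n$ implies $x_m=x_n$ by (3.2) and Proposition 2.3.(ii). Apply Proposition 3.1 with the numbers $V^2h_k$ and the operators $1_{S_m}A$ and $1_{S_n}A$. Claim 2 then gives

$$\|\xi_n-\xi_m\|\le(C+V/2)\sqrt{h_n-h_m}\qquad(N\le m\le n\le N').$$

Hence $V\le2C$, whatever the value of $N'$. Since $(h_n)$ converges, the claim follows.

Therefore $x_n=T\xi_n$ converges in norm. $\square$

## 4. TRANSFER SCHEMES

The example will move a vector from one finite block of coordinates to the next while losing almost none of its norm. Each move is governed by an object of the following kind. We write $e_k$ for the standard unit vectors of $\mathbb R^W$.

**Definition 4.1** (transfer scheme). A *transfer scheme* consists of a finite totally ordered set $W$, an orthogonal operator $U$ on $\mathbb R^W$, and vectors $a_k,b_k\in\mathbb R_+^W$ for $k\in W$, such that:

(i) $Ub_k=a_k$;

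(ii) $a_k(l)=0$ for $l<k$, and $b_k(l)=0$ for $l>k$;

(iii) $a_k(k)=b_k(k)$; this number is denoted by $\gamma_k$;

(iv) $p=\sum_ka_k$ is a unit vector.

Then $q=\sum_kb_k=U^*p$ is a unit vector as well. The *loss* of the scheme is $\Lambda=\sum_k\gamma_k^2$.

**Proposition 4.2** (basic scheme). *Suppose $0<\beta\le1/4$ and $d\ge8$ is an integer. Then there is a transfer scheme with*

$$|W|=3d,\qquad\|U-I\|\le4\beta,\qquad\Lambda\le\big(1+\beta(\log d-2)\big)^{-2}.$$

*Proof.* Consider the polynomial

$$\ell(z)=1+\beta\sum_{n=1}^{d-1}\Big(1-\frac nd\Big)\frac{z^n}n.$$

On the unit circle, $\ell$ is a Fejér mean of the integrable function $1-\beta\log(1-z)$. The Fejér kernel is a probability density, so

$$\operatorname{Re}\ell(z)\ge1-\beta\log2,\qquad|\operatorname{Im}\ell(z)|\le\beta\pi/2\qquad(|z|=1).$$

Let $W=\{0,\dots,3d-1\}$, let $S$ be the cyclic shift $e_k\mapsto e_{k+1}$, and let $L=\ell(S)$. The operator $L$ is normal and invertible. Hence $U=L(L^*)^{-1}$ is orthogonal, and its eigenvalues have the form $\ell(z)/\overline{\ell(z)}$ with $|z|=1$. Consequently,

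$$\|U-I\|\le\frac{\pi\beta}{1-\beta\log2}\le4\beta.$$

Set $\chi=\sum_{d\le k<2d}e_k$ and $\nu=\|L\chi\|$. Define

$$a_k=Le_k/\nu,\qquad b_k=L^*e_k/\nu\qquad(d\le k<2d),$$

and let $a_k=b_k=0$ for the other values of $k$. The polynomial $\ell$ has nonnegative coefficients, constant term $1$, and degree less than $d$. So Definition 4.1 is satisfied, and $\Lambda=d/\nu^2$. Finally,

$$\frac\nu{\sqrt d}\ge\frac{\langle L\chi,\chi\rangle}d=1+\beta\sum_{n=1}^{d-1}\frac1n\Big(1-\frac nd\Big)^2\ge1+\beta(\log d-2).\qquad\square$$

The next construction multiplies losses without raising the rank of the part that comes from the first factor.

**Proposition 4.3** (product of schemes). *Let two transfer schemes be given, the data of the second being marked by primes. Then there is a transfer scheme on the lexicographically ordered set $W\times W'$ whose loss is $\Lambda\Lambda'$ and whose orthogonal operator $\widehat U$ satisfies*

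$$\widehat U-I=(U-I)\otimes F+I\otimes(U'-I),$$

*where $F$ has rank one and norm one.*

*Proof.* Let $Q$ be the projector onto $\mathbb Rq'$, and set

$$\widehat U=(I\otimes U')\big(U\otimes Q+I\otimes(I-Q)\big).$$

This operator is orthogonal, and the stated formula holds with $F=U'Q$.

The numbers $\theta_l=\langle q',b_l'\rangle$ are nonnegative and add up to $1$. Define

$$\begin{aligned}\widehat a_{(k,l)}&=\gamma_ke_k\otimes a_l'+\theta_l(a_k-\gamma_ke_k)\otimes p',\\ \widehat b_{(k,l)}&=\gamma_ke_k\otimes b_l'+\theta_l(b_k-\gamma_ke_k)\otimes q'.\end{aligned}$$

These vectors are nonnegative and have the supports required in Definition 4.1.(ii). Both have the entry $\gamma_k\gamma_l'$ at $(k,l)$, which gives the formula for the loss. Also $\sum_{k,l}\widehat a_{(k,l)}=p\otimes p'$ is a unit vector.

It remains to check Definition 4.1.(i). We have

$$\widehat b_{(k,l)}=\theta_lb_k\otimes q'+\gamma_ke_k\otimes(b_l'-\theta_lq'),$$

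and $b_l'-\theta_lq'$ is orthogonal to $q'$. Hence

$$\widehat U\,\widehat b_{(k,l)}=\theta_la_k\otimes p'+\gamma_ke_k\otimes(a_l'-\theta_lp')=\widehat a_{(k,l)}.\qquad\square$$

**Proposition 4.4** (schemes with prescribed singular values). *Suppose $0<\delta<1$ and $(\sigma_n)_{n\ge1}$ decreases to $0$, with $\sigma_1\le\delta$ and $\sum\sigma_n/n=+\infty$. Then there are transfer schemes, with data $W_j,U_j,\Lambda_j$ for $j\ge1$, such that:*

(i) *$\sum_j\Lambda_j\le\delta$ and $\sum_j\|U_j-I\|\le\delta$;*

(ii) *if $D_j,E_j:\mathbb R^{W_j}\to X$ are linear isometries with $D_j^*E_j=0$ for each $j$, then the operator*

$$(4.1)\qquad A=\sum_{j\ge1}\Big(D_j(U_j-I)E_j^*+E_j(U_j^*-I)D_j^*\Big)$$

*satisfies $s_n(A)\le\sigma_n$ for all $n\ge1$.*

*Proof.* For $i\in\mathbb N$, let $n_i$ be the number of indices $n$ with $\sigma_n\ge2^{-i}\sigma_1$. Then $1\le n_0\le n_1\le\cdots$ and $n_i\to+\infty$. We have

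$$\sum_n\frac{\sigma_n}n\le\sigma_1\sum_{i\ge0}2^{1-i}(1+\log n_i),$$

so $\sum_i2^{-i}\log n_i=+\infty$. Writing $\log n_i$ as a telescoping sum and changing the order of summation, we get $\sum_{i\ge1}2^{-i}\log(n_i/n_{i-1})=+\infty$. For $i\ge1$ set

$$\beta_i=2^{-i}\sigma_1/8,\qquad d_i=\Big\lfloor\frac{n_i}{12n_{i-1}}\Big\rfloor,\qquad\mathcal N=\{i\ge1:d_i\ge8\}.$$

Since $n_i/n_{i-1}\le12(d_i+1)$, it follows that

$$\sum_{i\in\mathcal N}\beta_i(\log d_i-2)=+\infty.$$

The terms of this series are positive. We can therefore split $\mathcal N$ into consecutive nonempty finite sets $\mathcal N_1,\mathcal N_2,\dots$ such that

$$\prod_{i\in\mathcal N_j}\big(1+\beta_i(\log d_i-2)\big)^{-2}\le\delta2^{-j}.$$

Take the basic schemes with parameters $(\beta_i,d_i)$, $i\in\mathcal N_j$. Multiply them by Proposition 4.3 in order of increasing $i$, always using the new scheme as the second factor. This gives the $j$th scheme, and $\Lambda_j\le\delta2^{-j}$. By induction on the number of factors,

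$$U_j-I=\sum_{i\in\mathcal N_j}B_i,\qquad\|B_i\|\le4\beta_i,\qquad\operatorname{rank}B_i\le R_i:=\prod_{l\in\mathcal N,\ l\le i}3d_l.$$

Since $\sum_{i\ge1}4\beta_i\le\sigma_1$, we obtain (i).

For (ii), write $A=\sum_{i\in\mathcal N}\widetilde B_i$, where $\widetilde B_i=D_jB_iE_j^*+E_jB_i^*D_j^*$ for $i\in\mathcal N_j$. Then $\|\widetilde B_i\|\le4\beta_i$ and $\operatorname{rank}\widetilde B_i\le2R_i$. The inequality $3d_l\le n_l/(4n_{l-1})$ gives $R_i\le n_i/4$. Moreover, $R_i$ at least doubles from one element of $\mathcal N$ to the next. Hence

$$\operatorname{rank}\sum_{l\in\mathcal N,\ l\le i}\widetilde B_l\le4R_i\le n_i\qquad(i\in\mathcal N).$$

Given $n$, let $i$ be the least element of $\mathcal N$ with $n\le n_i$. The sum of the $\widetilde B_l$ with $l<i$ has rank less than $n$. Thus

$$s_n(A)\le\sum_{l\ge i}4\beta_l=2^{-i}\sigma_1\le\sigma_n.\qquad\square$$

## 5. FAILURE OF NORM CONVERGENCE NEAR THE POSITIVE CONE

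**Theorem 5.1.** *Suppose $X=\ell_2$, $0<\varepsilon<1$, and $(\sigma_n)_{n\ge1}$ is a decreasing sequence of positive numbers with $\sum\sigma_n/n=+\infty$. Then there exist a bounded, self-adjoint, invertible operator $T$ and unit vectors $f\in X$ and $y_0\in K=T(X_+)$ such that the following hold, with $H=\{f\}^\perp$.*

(i) *$T-I$ is compact, $\|T-I\|\le\varepsilon$, and $s_n(T-I)\le\sigma_n$ for all $n\ge1$.*

(ii) *$\sup\langle f,K\rangle=0$ and $H\cap K=\{0\}$.*

(iii) *For every parameter sequence $(\alpha_n)$ in $]0,1]$ with $\sum\alpha_n=+\infty$, the proximal point iteration $(x_n)$ for $-\langle f,\cdot\rangle+\iota_K$ with starting point $y_0$ converges weakly to $0$, while $\|x_n\|\ge1-\varepsilon$ for all $n$.*

(iv) *The sequence $y_n=(P_KP_H)^ny_0$ is one of the iterations in (iii). Its parameters $\alpha_n=|\langle f,y_n\rangle|$ are strictly positive and decreasing, with $\sum\alpha_n=+\infty$ and $\sum\alpha_n^2\le1$.*

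*Proof.* Set $\delta=\varepsilon^2/17$. If $\sigma_n\to0$, replace $\sigma_n$ by $\min\{\sigma_n,\delta\}$. Otherwise, replace it by $\min\{\delta,\inf_k\sigma_k\}/\log(n+2)$. In both cases Proposition 4.4 applies. Take the schemes that it provides, and denote the remaining data of the $j$th one by $a_k^j,b_k^j,\gamma_k^j,p_j,q_j$. Let $W_0$ be a singleton and let $q_0=1\in\mathbb R^{W_0}$.

We realize $\ell_2$ on the countable index set

$$\{*\}\sqcup\bigsqcup_{j\ge0}(W_j\times W_{j+1}).$$

Thus $X=\mathbb Re_*\oplus\bigoplus_{j\ge0}X_j$, where $X_j=\mathbb R^{W_j}\otimes\mathbb R^{W_{j+1}}$. For $j\ge1$ define order-preserving isometries

$$D_j:\mathbb R^{W_j}\to X_{j-1}:u\mapsto q_{j-1}\otimes u,\qquad E_j:\mathbb R^{W_j}\to X_j:u\mapsto u\otimes p_{j+1}.$$

They satisfy

$$(5.1)\qquad E_jq_j=D_{j+1}p_{j+1},\qquad D_{j+1}^*E_ju=\langle q_j,u\rangle p_{j+1}.$$

Let $A$ be given by (4.1). It is self-adjoint and compact, and $\|A\|\le\delta$. Set

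$$M=I+A,\qquad T=M^{1/2}.$$

Then $\|T^{-1}\|\le2$ and $Te_*=e_*$. Since $T-I=A(I+T)^{-1}$, we have $s_n(T-I)\le s_n(A)\le\sigma_n$. This proves (i).

Enumerate the pairs $(j,k)$ with $j\ge1$ and $k\in W_j$ in lexicographic order by $m=1,2,\dots$. If $m$ corresponds to $(j,k)$, let $J_m=W_{j-1}\times\{k\}$, regarded as a set of coordinates of $X_{j-1}$. The finite sets $J_m$ partition the coordinates other than $*$. Put $v_0=D_1p_1$ and

$$\begin{aligned}v_m&=D_j\sum_{l>k}a_l^j+E_j\sum_{l\le k}b_l^j,\\ g_m&=\gamma_k^jD_je_k,\\ r_m&=\langle q_j,b_k^j\rangle\,E_{j+1}(q_{j+1}-p_{j+1}).\end{aligned}$$

The vector $g_m$ is nonnegative and supported on $J_m$. By the first identity in (5.1),

$$(5.2)\qquad v_m-v_{m-1}=E_jb_k^j-D_ja_k^j,$$

also when $k$ is the first element of $W_j$.

**Claim 1:** The vector $v_m$ is nonnegative, vanishes on $\{*\}\cup J_1\cup\dots\cup J_m$, and satisfies $\|v_m\|\le1$. Moreover,

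$$\|Tv_0\|=1,\qquad\sum_m\langle g_m,v_{m-1}\rangle\le\delta,\qquad\sum_m\|r_m\|\le\delta.$$

The first two properties follow from Definition 4.1. Because $U_j$ is orthogonal and the $a_l^j$ are nonnegative,

$$\|v_m\|^2=\Big\|\sum_{l>k}a_l^j\Big\|^2+\Big\|\sum_{l\le k}a_l^j\Big\|^2\le\|p_j\|^2=1.$$

Since $v_0\in X_0$ and $Av_0\in X_1$, we have $\|Tv_0\|^2=\|v_0\|^2=1$. Next, $\langle g_m,v_{m-1}\rangle=(\gamma_k^j)^2$, and these numbers add up to $\sum_j\Lambda_j\le\delta$. Finally, the coefficients $\langle q_j,b_k^j\rangle$ are nonnegative with sum $1$ for each $j$, and $\|q_{j+1}-p_{j+1}\|\le\|U_{j+1}-I\|$. So the last estimate follows from Proposition 4.4.(i).

**Claim 2:** $M(v_m-v_{m-1})\ge r_m-g_m$ on all coordinates outside $J_1\cup\dots\cup J_{m-1}$.

By (4.1), (5.1), and (5.2), the components of $M(v_m-v_{m-1})$ are

$$\begin{aligned}&\text{in }X_{j-1}:&&-D_ja_k^j+D_j(U_j-I)b_k^j=-D_jb_k^j,\\&\text{in }X_j:&&E_jb_k^j-E_j(U_j^*-I)a_k^j=E_ja_k^j,\\&\text{in }X_{j+1}:&&E_{j+1}(U_{j+1}^*-I)D_{j+1}^*E_jb_k^j=r_m.\end{aligned}$$

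The components at $*$ and in the later blocks are zero. By Definition 4.1.(ii), the vector $-D_jb_k^j$ equals $-g_m$ on $J_m$ and vanishes on $J_l$ for $l>m$. As $E_ja_k^j\ge0$, the claim follows.

We now choose the functional. Take $\widetilde g_m\ge g_m$ supported on $J_m$, strictly positive there, and with $\|\widetilde g_m-g_m\|\le\delta2^{-m}$. Starting from $\tau_0=1$, choose $\tau_m\ge\tau_{m-1}$ recursively so large that

$$(5.3)\qquad\frac{\tau_{m-1}}{\tau_m}\|\widetilde g_m\|\le\delta2^{-m}$$

and

$$(5.4)\qquad M(v_m-v_{m-1})\ge r_m-\frac{\tau_m}{\tau_l}\widetilde g_l\quad\text{on }J_l,\text{ for each }1\le l<m.$$

This is possible because (5.4) involves only finitely many coordinates.

By (5.3), the vector $c'=\sum_m\widetilde g_m/\tau_m$ has norm at most $\delta$, so $\|T^{-1}c'\|<1$. Choose $\theta>0$ such that $c=c'+\theta e_*$ satisfies $\|T^{-1}c\|=1$, and set

$$f=-T^{-1}c,\qquad y_0=Tv_0.$$

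Both are unit vectors. Every coordinate of $c$ is strictly positive, and $\langle f,T\xi\rangle=-\langle c,\xi\rangle$. This proves (ii).

Let $\Theta_0=0$ and $\Theta_m=\tau_1+\dots+\tau_m$. Define $v:[0,+\infty[\,\to X_+$ by $v(\Theta_m)=v_m$ and affine interpolation. Let $r(t)=r_m/\tau_m$ for $\Theta_{m-1}\le t<\Theta_m$. By Claim 1, Claim 2, and (5.4),

$$(5.5)\qquad Mv'(t)\ge r(t)-c\ \text{ for almost every }t,\qquad\int_0^\infty\|r(t)\|\,dt\le\delta.$$

For the next two claims, let $(\alpha_n)$ be any sequence in $[0,1]$, and put $t_n=\sum_{k<n}\alpha_k$.

**Claim 3:** $\sum_n\alpha_n\langle c,v(t_n)\rangle\le6\delta$.

Let $\Theta_{m-1}\le t<\Theta_m$. Then $v(t)$ is a convex combination of $v_{m-1}$ and $v_m$. By Claim 1 and (5.3),

$$\tau_m\langle c,v(t)\rangle\le\langle\widetilde g_m,v_{m-1}\rangle+\sum_{l>m}\frac{\tau_m}{\tau_l}\|\widetilde g_l\|\le\langle g_m,v_{m-1}\rangle+2\delta2^{-m}.$$

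The parameters $\alpha_n$ with $\Theta_{m-1}\le t_n<\Theta_m$ have sum at most $\tau_m+1\le2\tau_m$. Summation over $m$ gives the bound $2\delta+4\delta$.

**Claim 4:** The sequence (2.1) with $x_0=y_0$ satisfies $\|x_n\|\ge1-\varepsilon$ for all $n$.

Let $\xi_n=T^{-1}x_n$. By Proposition 2.3.(ii), $\|x_n\|\le1$, so $\|\xi_n\|\le2$. Consider

$$\Phi_n=\langle x_n,Tv(t_n)\rangle-\tfrac12\|x_n\|^2.$$

The difference $\Phi_{n+1}-\Phi_n$ is the sum of the three left-hand sides below. They are estimated by Proposition 2.3.(i), by (5.5), and by Proposition 2.3.(ii), respectively:

$$\begin{aligned}\langle M(\xi_{n+1}-\xi_n),v(t_n)\rangle&\ge-\alpha_n\langle c,v(t_n)\rangle,\\ \big\langle\xi_{n+1},M\big(v(t_{n+1})-v(t_n)\big)\big\rangle&\ge-\alpha_n\langle c,\xi_{n+1}\rangle-2\int_{t_n}^{t_{n+1}}\|r(t)\|\,dt,\\ \tfrac12\|x_n\|^2-\tfrac12\|x_{n+1}\|^2&\ge\alpha_n\langle c,\xi_{n+1}\rangle.\end{aligned}$$

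The terms $\alpha_n\langle c,\xi_{n+1}\rangle$ cancel on addition. Since $\Phi_0=\frac12$, Claim 3 and (5.5) yield $\Phi_n\ge\frac12-8\delta$.

On the other hand, $\|Tv(t_n)\|^2\le1+\delta$, so $\Phi_n\le\sqrt{1+\delta}\,\|x_n\|-\frac12\|x_n\|^2$. Therefore

$$\big(\sqrt{1+\delta}-\|x_n\|\big)^2\le1+\delta-2\Phi_n\le17\delta=\varepsilon^2,$$

which proves the claim.

Assertion (iii) now follows from Claim 4, (ii), and Fact 2.2.

**Claim 5:** Assertion (iv) holds.

As in [3], we use that $y_n\in K$ implies $P_Hy_n=y_n+\alpha_nf$, where $\alpha_n=-\langle f,y_n\rangle\ge0$. Thus $(y_n)$ satisfies (2.1). We have

$$\|y_{n+1}\|^2\le\|P_Hy_n\|^2=\|y_n\|^2-\alpha_n^2,$$

so $\sum\alpha_n^2\le1$. In particular $\alpha_n\le1$, and Claim 4 gives $\|y_n\|\ge1-\varepsilon$. Hence $\alpha_n>0$ by (ii), and $(\alpha_n)$ is decreasing by Proposition 2.3.(iii).

If $\sum\alpha_n$ were finite, then $(y_n)$ would converge in norm by Fact 2.2. Since $\alpha_n\to0$, its limit would lie in $H\cap K=\{0\}$. This contradicts $\|y_n\|\ge1-\varepsilon$, and the proof is finished. $\square$

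**Corollary 5.2** (the exact threshold). *For a decreasing sequence $(\sigma_n)_{n\ge1}$ of nonnegative numbers, the following are equivalent.*

(i) $\sum\sigma_n/n=+\infty$.

(ii) *There are a bounded invertible operator $T$ on $\ell_2$, with $s_n(T-I)\le\sigma_n$ for all $n$, and a unit vector $f$, with $\sup\langle f,T(\ell_2^+)\rangle=0$, such that some proximal point iteration for $-\langle f,\cdot\rangle+\iota_{T(\ell_2^+)}$ fails to converge in norm.*

(iii) *There are $T$ and $f$ with the same properties such that some sequence of alternating projections between $\{f\}^\perp$ and $T(\ell_2^+)$ fails to converge in norm.*

*Proof.* By Theorem 5.1, (i) implies both (ii) and (iii). If (i) fails, then every such $T$ satisfies $\|T-I\|_\omega<+\infty$. A proximal point iteration lies in the cone after one step, so Theorem 3.2 rules out (ii). Once a sequence of alternating projections has entered the cone, it either reaches $\{f\}^\perp$ and stops, or its terms in the cone are generated by the Support Point Algorithm with parameters $|\langle f,y_n\rangle|$. So Theorem 3.2 rules out (iii) as well. $\square$

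**Remark 5.3.** There is a counterexample with $s_n(T-I)\le1/\log(n+1)$. There is none with $s_n(T-I)=O\big((\log n)^{-a}\big)$ for some $a>1$. In particular, there is none with $T-I$ in a Schatten class of finite order.

**Remark 5.4.** The cone in Theorem 5.1 is a Hilbert lattice cone for the inner product $\langle T^{-1}\cdot,T^{-1}\cdot\rangle$, which can be made arbitrarily close to the original one. In the coordinates $\xi=T^{-1}x$, the iteration solves the linear program

$$\min\{\langle c,\xi\rangle:\xi\in\ell_2^+\}$$

by proximal steps measured in the inner product $\langle M\cdot,\cdot\rangle$. For $M=I$ these steps are $\xi_{n+1}=(\xi_n-\alpha_nc)_+$, and they converge in norm. An arbitrarily small compact change of the inner product can therefore destroy norm convergence for this problem.
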